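# Stochastic Maximum Principle with a Grazing Condition for Kinetic Systems with Control-dependent Terminal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled diffusion that is stopped at a fixed horizon or when a smooth function $Q$ of the state, such as a stock holding or the distance to a target, reaches zero. We assume $dQ=V\,dt$, where $V$ is a function of the state with nondegenerate noise near the grazing set $\{Q=V=0\}$. The control takes values in a compact set and does not enter the diffusion coefficient. The coefficients may be Hölder functions of the Brownian path. We prove a necessary stochastic maximum principle (SMP). The adjoint process solves the usual backward equation with the classical transversality condition. It is selected among the solutions by a new boundary condition on the grazing set, although the state almost surely never visits that set. For payoffs of minimum time type, the adjoint process is not square integrable if the optimal state can approach the grazing set with $V\ge0$. In a simple example no square integrable adjoint process exists, whatever its terminal value.

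## 1 Introduction

An optimal stochastic control can be described through the Hamilton–Jacobi–Bellman (HJB) equation or through the SMP, which attaches to the optimal state an adjoint process solving a backward stochastic differential equation (BSDE), see Yong and Zhou [22]. Stopping the system at an exit time adds a Dirichlet condition to the HJB equation, see Buckdahn and Nie [4]. For the SMP it is a more serious obstacle. The classical proofs (Bensoussan [1], Peng [19]) expand the payoff path by path, and the exit time moves with the control.

Cesari and Zheng [5] take up this difficulty for a liquidation problem that ends when the inventory is exhausted. Their Hamiltonian condition has an extra term, defined through two limits that are assumed to exist. They point to controlled market processes, non-Markovian models and vehicle path planning as further goals. In their model the stopping coordinate has finite variation and is monotone. In models with inertia it keeps the first property and loses the second: a vehicle can almost reach its target and then be turned away by the noise.

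We study such kinetic models. The stopping coordinate satisfies $dQ=V\,dt$, and $V$ is a controlled diffusion. The exit is almost surely transversal, and the factor $1/|V_\tau|$ in the pathwise derivative of the exit time $\tau$ is square integrable. One would therefore expect the standard SMP to hold, with the transversality condition of deterministic free-time problems. This is false.

The reason can be seen heuristically. A path comes within distance $r$ of the grazing set, in the sense that $Q^{1/3}+|V|\le r$, with probability of order $r^{5/2}$. From there it survives for a time of order one with probability of order $r^{1/2}$. A perturbation of $Q$ of size $\varepsilon$ decides its fate when $r=\varepsilon^{1/3}$. These paths thus change the expected payoff by $r^{5/2}r^{1/2}=\varepsilon$, a first order effect that no pathwise derivative detects.

Earlier results do not cover this effect. Cordoni and Di Persio [7] state an SMP with hitting times but, as explained in [5], do not vary those times. In Yang [21] and Shi and Yang [20] the terminal time is fixed by a constraint in expectation and is deterministic. The martingale method of Davis and Varaiya [9] needs the control to act in the directions of the noise and gives no adjoint equation. Crisan and Kohatsu-Higa [8] differentiate killed elliptic diffusions. The closest works are the hybrid SMP of Pakniyat and Caines [18] and the pathwise event-time derivatives of Holberg and Salvi [13]. Both treat noise tangential to the boundary and rely on transversal crossing.

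The grazing set is well studied for uncontrolled dynamics. The exponents above go back to McKean [17], and the harmonic function $h$ used below is that of Groeneboom, Jongbloed and Wellner [12]. Barriers built from self-similar solutions are used by Hwang, Jang and Velázquez [14]. Kim and Weidner [15] expand solutions of linear kinetic Fokker–Planck equations at the grazing set, with $h$ as the leading term. We need such an expansion for the value function of a path-dependent control problem with arbitrarily degenerate additional coordinates. We prove it using the stable process embedded in integrated Brownian motion, a device found for example in Bertoin [2].

Our main result, Theorem 2.2, is an SMP for kinetic systems. Its hypotheses concern only the coefficients. It contains a new *grazing condition*: the singular part of the adjoint process has the same coefficient as the leading term of the remaining payoff. This condition replaces square integrability in selecting the solution of the BSDE. Theorem 2.3 shows that the two selections differ for payoffs of minimum time type, provided the grazing set can be approached. We know of no earlier SMP that accounts for grazing in a kinetic diffusion. The control may not enter the diffusion coefficient or act directly on $dQ/dt$, so the model of [5] is not a special case.

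Section 2 gives the model and the theorems. Section 3 contains the example, Section 4 the proofs, and Section 5 some open questions.

## 2 Model setup

Let $W$ be the canonical Brownian motion on $\Omega=C_0([0,T];\mathbb R^m)$, with augmented filtration $(\mathcal F_t)$. Let $U$ be a compact metric space and $\mathcal A$ the set of progressively measurable $U$-valued processes. The state in $\mathbb R^n$ satisfies
$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0. \tag{2.1}$$
Given $\phi,\psi:\mathbb R^n\to\mathbb R$ with $\phi(x_0)>0$, put $Q=\phi(X)$ and $V=\psi(X)$. We maximise over $\mathcal A$
$$J(u)=\mathbb E\Big[g(X_\tau)+\int_0^\tau f(t,X_t,u_t)\,dt\Big],\qquad \tau=T\wedge\inf\{t:Q_t\le0\}. \tag{2.2}$$

The functions $b,\sigma,f$ may also depend on $\omega$. For points $\mathbf x=(t,\omega,x)$ we use the pseudometric
$$d(\mathbf x,\mathbf x')=|t-t'|+\sup_s|\omega_{s\wedge t}-\omega'_{s\wedge t'}|+|x-x'|.$$
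Write $\mathcal L^u=b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$ and $F=f+\mathcal L^ug$. Call a function of $x$ *regular* if it is $C^\infty$ and all its derivatives have polynomial growth.

**Assumption 2.1.** There are $K\ge1$ and $\nu\in(0,1]$ such that:

1. $b,\sigma,f$ and their first derivatives in $x$ are continuous in $(\mathbf x,u)$, and
$$|b|+|\sigma|\le K(1+|x|),\quad |\partial_xb|+|\partial_x\sigma|\le K,\quad |f|+|\partial_xf|\le K(1+|x|)^K.$$
The functions $b,\sigma,f$ are $\nu$-Hölder in $(t,\omega)$ with constant $K(1+|x|)^K$. The functions $g,\phi,\psi$ are regular.
2. $\sigma^\top\nabla\phi=0$ and $\mathcal L^u\phi=\psi$, so that $dQ=V\,dt$.
3. There is a regular $a:\mathbb R^n\to[1/K,K]$ such that $|\sigma^\top\nabla\psi|^2=a$ and $|\nabla\phi|\ge1/K$ on $\mathcal N=\{|\phi|+|\psi|<1/K\}$.

The assumption covers the following models.

- An inventory $Q$ whose executed trading rate follows the orders with lag and noise, $dV=-(u+V)dt+dW^1$, together with prices affected by $V$ and $u$.
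- A particle $d\xi=v\,dt$, $dv=b_0(t,\omega,\xi,v,u)dt+dW$, stopped on leaving a bounded smooth domain.
- A vehicle $d\xi=((\cos\vartheta,\sin\vartheta)+j(\xi))dt$, $d\vartheta=u\,dt+dW$, in a regular Lipschitz current with $\sup|j|<1$, stopped at a compact smooth target.

The *grazing set* is $\Gamma=\{\phi=\psi=0\}$. Let $A$ be a random variable with density $p(y)=c_0y^{-4/3}e^{-2/(9y)}\mathbf 1_{y>0}$, and set
$$h(q,v)=\mathbb E\big[(q+v^3A)_+^{1/6}\big],\qquad \|(q,v)\|=(q^2+v^6)^{1/6}. \tag{2.3}$$
Define
$$z(x)=(a(x)\phi(x),\psi(x)),\qquad \rho(x)=\|z(x)\|\wedge1,\qquad H(x)=h(z(x)),$$
and write $\rho_t=\rho(X_t)$. Near $\Gamma$ we have $H=O(\rho^{1/2})$ and $\nabla H=O(\rho^{-5/2})$. The Hamiltonian is the usual one,
$$\mathcal H(t,x,u,Y,Z)=Y\cdot b(t,x,u)+\operatorname{tr}(Z^\top\sigma(t,x))+f(t,x,u).$$

**Theorem 2.2.** *Let Assumption 2.1 hold and let $\bar u$ be optimal, with state $X$ and terminal time $\tau$. Then $V_\tau<0$ a.s. on $\{Q_\tau=0\}$, and*
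$$\lambda=\mathbf 1_{Q_\tau=0}\,|V_\tau|^{-1}\max_{u\in U}F(\tau,X_\tau,u)$$
*is square integrable. Let*
$$P_t=\mathbb E\Big[g(X_\tau)+\int_t^\tau f(s,X_s,\bar u_s)\,ds\,\Big|\,\mathcal F_t\Big]-g(X_t).$$
*There exist an $\mathcal F_\tau$-measurable $\mu\in[0,1]$ with $\mu=1$ on $\{\tau<T\}$, a continuous adapted $Y$, and a progressive $Z$ with $\int_0^\tau|Z|^2dt<\infty$ a.s., such that the following hold on $[0,\tau]$.*

*(a) Adjoint equation and transversality condition:*
$$-dY_t=\partial_x\mathcal H(t,X_t,\bar u_t,Y_t,Z_t)\,dt-Z_t\,dW_t, \tag{2.4}$$
$$Y_\tau=\nabla g(X_\tau)+\mu\lambda\nabla\phi(X_\tau). \tag{2.5}$$

*(b) Grazing condition: there are an adapted process $\kappa$ and constants $C,\alpha>0$ such that, with $C_t=C(1+|X_t|)^C$, we have $|\kappa_t|\le C_t$ and*
$$|P_t-\kappa_tH(X_t)|\le C_t\,\rho_t^{1/2+\alpha},\qquad |Y_t-\kappa_t\nabla H(X_t)|\le C_t\,\rho_t^{-5/2+\alpha}. \tag{2.6}$$

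*(c) Hamiltonian condition: for $dt\otimes d\mathbb P$-almost every $(t,\omega)$ with $t<\tau$,*
$$\mathcal H(t,X_t,\bar u_t,Y_t,Z_t)=\max_{u\in U}\mathcal H(t,X_t,u,Y_t,Z_t). \tag{2.7}$$

*For given $\mu$, conditions (a) and (b) determine $(Y,Z)$ uniquely.*

Equations (2.4)–(2.5) also have a unique square integrable solution $(\tilde Y,\tilde Z)$. Let $\Psi$ be the linearised flow along the optimal pair:
$$d\Psi=\partial_xb\,\Psi\,dt+\sum_j\partial_x\sigma^j\,\Psi\,dW^j,\qquad\Psi_0=\mathrm{Id}.$$

**Theorem 2.3.** *In the setting of Theorem 2.2, suppose that $\inf F>0$ or $\sup F<0$. Suppose also that there are $t_*<T$ and $x_*\in\Gamma$ such that*
$$\mathbb P\big(\exists\,t<\tau\wedge t_*:\ |X_t-x_*|<r,\ V_t\ge0\big)>0\quad\text{for all }r>0. \tag{2.8}$$
*Then $(Y-\tilde Y)\cdot\nabla\phi(X)$ does not vanish identically. The process $\Psi^\top(Y-\tilde Y)$ is a strict local martingale with terminal value zero, and $\mathbb E\sup_{t\le\tau}|Y_t|^k=\infty$ for every $k>1$.*

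**Remark 2.4.** On $\{\tau<T\}$, the definition of $\lambda$ reads $\max_u\{f+\mathcal L^ug+\lambda V_\tau\}=0$. This is the classical condition for a free terminal time. The multiplier $\mu$ matters only if $Q$ reaches zero exactly at time $T$. All conditions in Theorem 2.2 are expressed along the optimal pair, and no limit is assumed to exist.

**Remark 2.5.** The minimum time problem has $F=-1$. For the particle above, with bounded force in a connected domain, (2.8) holds for every control and every $x_*\in\Gamma$. This follows from Girsanov's theorem and the full support of Wiener measure.

## 3 Example

We give a problem with a unique optimal control for which Theorem 2.2 holds and every square integrable version of the SMP fails.

Let $\mathcal K=v\partial_q+\frac12\partial_v^2$ be the generator of $dQ=V\,dt$, $dV=dW$. For this process started at $(q,v)$, let $e(t,q,v)$ be the mean of $(T-t)\wedge\inf\{r:Q_r=0\}$. On $O=\{t<T,\ q>0\}$ the function $e$ is continuous (Lemma 4.4) and is a distributional solution of
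$$(\partial_t+\mathcal K)e=-1. \tag{3.1}$$
It is smooth there by Hörmander's theorem, and it is nondecreasing in $q$.

Choose $\chi$, positive on $O$ and zero elsewhere, such that $\chi$ and $\chi e_v$ are $C^1$ with bounded derivatives and $\chi+|\chi e_v|\le\frac12$. A sum of bump functions with rapidly decreasing weights will do. Take $U=[-1,1]$, $g=0$, $X=(Q,V)$ and
$$dQ=V\,dt,\qquad dV=\chi u\,dt+dW,\qquad f=-1+\chi\,(u\,e_v-\tfrac12u^2).$$
Assumption 2.1 holds and $F\le-\frac12$.

**Proposition 3.1.** *The control $\bar u=0$ is the unique optimal control on $[0,\tau)$.*

*Proof.* The function $e$ is bounded, and $e(t,X_t)\to0$ as $t\uparrow\tau$ by Lemma 4.3(c). Itô's formula and (3.1) give
$$J(u)=-e(0,x_0)-\tfrac12\mathbb E\int_0^\tau\chi u_t^2\,dt.\qquad\square$$

**Proposition 3.2.** *The only solution of (2.4) that satisfies (2.7), whatever its terminal value, is $Y_t=-\nabla e(t,X_t)$ for $t<\tau$. Its first component is a strict local martingale, so $\mathbb E\sup_{t\le\tau}|Y_t|=\infty$. Moreover*
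$$\partial_qe(0,x_0)>\mathbb E\big[|V_\tau|^{-1}\mathbf 1_{\tau<T}\big]. \tag{3.2}$$

*Proof.* At $\bar u=0$, equation (2.4) reads
$$dY^1=Z^1dW,\qquad dY^2=-Y^1dt+Z^2dW.$$
Condition (2.7) says that $u=0$ maximises $u(Y^2+e_v)-u^2/2$, so $Y^2=-e_v$. Differentiating (3.1) gives $(\partial_t+\mathcal K)e_v=-e_q$. Comparing drifts, we get $Y^1=-e_q$. Hence $-\nabla e$ is the adjoint process of Theorem 2.2.

Since $Q_T$ is Gaussian, $\mathbb P(Q_T=0)=0$. By (2.5), $-Y^1$ is a nonnegative local martingale with terminal value $|V_\tau|^{-1}\mathbf 1_{\tau<T}$. The martingale with this terminal value is $-\tilde Y^1$. Condition (2.8) holds because Wiener measure has full support, so Theorem 2.3 gives $Y^1\ne\tilde Y^1$. Thus $-Y^1$ is a supermartingale and not a martingale, which proves (3.2). $\square$

**Remark 3.3.** The random variable in (3.2) is the almost sure derivative of $\tau$ with respect to $Q_0$. It is square integrable, and yet its mean is not the derivative of $\mathbb E\tau$. An abnormal multiplier does not rescue the standard SMP: if $f$ is dropped from $\mathcal H$, the same argument gives $Y=0$.

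## 4 Proofs of Theorems 2.2 and 2.3

We first find the behaviour of the value function near $\Gamma$. We then subtract its singular part, after which the payoff can be differentiated under the expectation.

We restart the system from an arbitrary $\mathbf x=(t,\omega,x)$ and let $r\in[0,T-t]$ denote elapsed time. The coefficients are evaluated at $\mathbf X_r=(t+r,\omega\otimes_tW,X_r)$, where $\omega\otimes_tW$ follows $\omega$ until $t$ and then has the increments of $W$. Put $\tau=(T-t)\wedge\inf\{r:Q_r\le0\}$ and
$$I(\mathbf x,u)=\mathbb E\int_0^\tau F(\mathbf X_r,u_r)\,dr,\qquad w(\mathbf x)=\sup_{u\in\mathcal A}I(\mathbf x,u).$$
At the initial point, $J=g(x_0)+I$. The stopped state stays in $\mathcal D=\{\phi>0\}\cup\{\phi=0,\psi\le0\}$. Conditionally on the past at a stopping time $\theta$, it is again a controlled system started at $\mathbf X_\theta$ (the pseudo-Markov property [6]). Estimates that are uniform in the control therefore also hold conditionally.

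We use the following conventions.

- $B_1\lesssim B_2$ means $B_1\le C(1+|x|)^CB_2$, where $x$ stands for the starting point or points and $C$ does not depend on $t,\omega,u$.
- $\Xi\ge1$ is a random variable with $\mathbb E\,\Xi^k\lesssim1$ for all $k$. It may change from line to line.
- Statements with $\eta$ hold for every small $\eta>0$, with constants depending on $\eta$.
- $\alpha$ is a small positive exponent depending only on $\nu$. It is decreased finitely many times.

Standard moment estimates and Kolmogorov's criterion give $\sup_r|X_r|\le\Xi$ and $d(\mathbf X_r,\mathbf X_{r'})\le\Xi|r-r'|^{1/3}$. The Burkholder–Davis–Gundy inequality on the intervals $[0,2^{-j}T]$ gives, for progressive $\gamma$ and $s\ge0$,
$$|\gamma_r|\le\Xi r^s\ \ \forall r\quad\Longrightarrow\quad\Big|\int_0^r\gamma\,dW\Big|\le\Xi\,r^{s+1/2-\eta}\ \ \forall r. \tag{4.1}$$

Let $\mathbb H=\{(q,v):q\ge0\}\setminus\{0\}$. Let $\mathcal S^s$ be the class of functions on $\mathbb H$ that are smooth up to the boundary and satisfy $\Phi(r^3q,rv)=r^s\Phi(q,v)$ for $r>0$. They obey $|\partial_q^i\partial_v^j\Phi(z)|\le C\|z\|^{s-3i-j}$.

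**Lemma 4.1.** *(a) $h\in\mathcal S^{1/2}$ and $\mathcal Kh=0$. The function $h$ vanishes to infinite order on $\{q=0,v<0\}$. Also $h_q>0$ for $v\ge0$, and $h_q^2\le C\|z\|^{-11/2}h$.*

*(b) For $s\in(-\frac52,\frac12)\setminus\{0\}$ there is $B_s\in\mathcal S^s$ with $B_s>0$ and $\mathcal KB_s<0$ on $\mathbb H$.*

*Proof.* Let $\ell\in(-\frac56,\frac16]\setminus\{0\}$ and $c_\ell=2\sin\pi(\frac16-\ell)$. Put $\varphi(y)=y^\ell$ for $y>0$, $\varphi(y)=c_\ell|y|^\ell$ for $y<0$, and $\Phi(q,v)=\mathbb E\varphi(q+v^3A)$. For $v\ne0$,
$$\Phi(q,v)=\int\varphi(y)\,|v|^{-3}p\big((y-q)/v^3\big)\,dy.$$
The kernel is smooth, its derivatives are $O(|y|^{-4/3})$, and direct differentiation shows that $\mathcal K$ annihilates it. So $\Phi$ is smooth with $\mathcal K\Phi=0$ for $v\ne0$ and all $q\in\mathbb R$.

By dominated convergence, $k=\Phi(1,\cdot)$ is continuous at $0$ and has one-sided derivatives there. Their difference is $c_0$ times
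$$\int_{\mathbb R}\frac{\varphi(1+y)-1}{|y|^{4/3}}dy=\mathrm B(-\tfrac13,\tfrac13-\ell)+\mathrm B(-\tfrac13,1+\ell)+c_\ell\,\mathrm B(1+\ell,\tfrac13-\ell),$$
where $\mathrm B$ is the continued Beta function. By Euler's reflection formula, this is a multiple of
$$-\sin\pi\ell+\sin\pi(\tfrac13-\ell)-c_\ell\sin\tfrac\pi3=0.$$
On each half-line $k$ solves $\frac12k''-\frac13v^2k'+\ell vk=0$, whose solutions are entire. Hence $k$ is analytic and $\Phi\in\mathcal S^{3\ell}$.

For $\ell=\frac16$ we obtain $h$. It vanishes for $q\le0$, $v<0$, which gives the flatness. Positivity of $h_q$ follows from (2.3). A nonnegative smooth function locally satisfies $h_q^2\le Ch$, and homogeneity completes (a).

For (b), choose $\ell<\frac16$ with $\vartheta=s/(3\ell)\in(0,1)$. Then $\Phi>0$ and
$$\mathcal K\Phi^\vartheta=-\tfrac12\vartheta(1-\vartheta)\Phi^{\vartheta-2}\Phi_v^2.$$
Since $\Phi_v(0,\pm1)\neq0$ and $k$ is analytic, $k'$ has finitely many zeros. Take $k_1\in C_c^\infty(\mathbb R)$ with $k_1=k_1'=0>k_1''$ at these zeros. By compactness of $\mathbb H\cap\{\|z\|=1\}$, the function $B_s=\Phi^\vartheta+\delta q^{s/3}k_1(vq^{-1/3})$ works for small $\delta>0$. $\square$

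By Assumption 2.1, on $\mathcal N$ we have
$$\mathcal L^u(\Phi\circ z)=a\,\mathcal K\Phi+c_1\Phi_v+c_2\,q\Phi_q+c_3\,q\Phi_{qv}+c_4\,q^2\Phi_{qq}. \tag{4.2}$$
Here $c_1=\mathcal L^u\psi$, $c_2=\mathcal L^ua/a$, $c_3=\sigma^\top\nabla a\cdot\sigma^\top\nabla\psi/a$ and $c_4=|\sigma^\top\nabla a|^2/(2a^2)$, so $|c_i|+|\nabla c_i|\lesssim1$. For $\Phi\in\mathcal S^s$ the last four terms are $\lesssim\rho^{s-1}$.

Fix $r_0<1$ with $\{\rho\le r_0\}\subset\mathcal N$. Fix a smooth cutoff $\chi_0(z)\in[0,1]$, equal to $1$ for $\|z\|\le r_0/2$ and to $0$ for $\|z\|\ge r_0$.

**Lemma 4.2.** *Let $(Q^0,V^0)$ have generator $\mathcal K$ and start at $z=(q,v)$ with $q>0$. For $L\ge0$ let $S_L=\inf\{r\ge0:V^0_r=0,\ Q^0_r\notin(0,L)\}$.*

*(a) $Q^0_{S_0}$ has the law of $q+v^3A$. If $v=0$ and $q<L$, the law of $Q^0_{S_L}$ restricted to $(0,\infty)$ has density*
$$\frac1{2\pi}\Big(\frac{q(L-q)}{y(y-L)}\Big)^{1/6}\frac{\mathbf 1_{y>L}}{y-q}. \tag{4.3}$$

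*(b) $\mathbb E(Q^0_{S_L})_+^{1/6}\le h(z)$, and $\mathbb ES_L^{s/2}\le C_s(\|z\|+L^{1/3})^s$ for $0<s<1$.*

*Proof.* The first law is due to Lefebvre [16]. Let $\Sigma$ be the inverse local time of $V^0$ at zero. By the strong Markov property and scaling, $Q^0\circ\Sigma$ is a symmetric stable process of index $1/3$. It leaves an interval by a jump, with the exit density (4.3), see [3].

If $Q^0$ hits zero before $S_L$, it decreases until the next zero of $V^0$, so $Q^0_{S_L}\le0$. Until that hit, $h(Q^0,V^0)$ is a nonnegative local martingale. This gives the first bound in (b).

For the second, $\mathbb ES_0^{s/2}=C_s|v|^s$, so we may take $v=0$ and $L=1$. The exit time $l$ of the stable process has bounded mean. Also
$$\Sigma(l)^{s/2}\le\sum_{j\ge0}\mathbf 1_{l>j}\,(\Sigma(j+1)-\Sigma(j))^{s/2}.$$
The two factors in each term are independent, and $\Sigma$ is stable of index $1/2$. So the mean is bounded. $\square$

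Put $D(q,v)=q+v_+^3$ and $D(x)=D(z(x))$. This function vanishes at exit points, and $h\le CD^{1/6}$ by (2.3).

**Lemma 4.3.** *Let $\phi(x)>0$. Uniformly in the control:*

*(a) For $0<s<\frac52$,*
$$\mathbb E\Big[\sup_{r\le\tau}\rho_r^{-s}+\int_0^\tau\rho_r^{-s-2}dr\Big]\lesssim\rho(x)^{-s}.$$

*(b) $\mathbb E[\Xi\,\tau^{1/4}]\lesssim\rho(x)^{1/2-\eta}$.*

*(c) $|I(\mathbf x,u)|\lesssim D(x)^{1/6-\eta}$. If $D(x)\le\frac12\rho(x)^{3+\eta}$, then $|I(\mathbf x,u)|+H(x)\lesssim D(x)/\rho(x)$.*

*(d) If $\mathbf x\to\mathbf x'$ with $\phi(x')=0>\psi(x')$, then*
$$w(\mathbf x)=\max_uF(\mathbf x',u)\,\min\{\phi(x)/|\psi(x')|,\ T-t\}+o(\phi(x)).$$

*Proof.* Write $\rho=\rho(x)$.

(a) By (4.2) and Young's inequality, the drift of $(\chi_0B_{-s})(z(X_r))$ is at most $-c\rho_r^{-s-2}+\Xi$. Stop at $\tau$ or when $\rho_r\le\delta$. This gives $\mathbb P(\inf_{r\le\tau}\rho_r\le\delta)\lesssim(\delta/\rho)^s$ and, as $\delta\to0$, the bound on the integral. The tail bound with a larger $s$ controls the supremum.

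(b) Let $s=\frac12-\eta$. While $\rho_r\le r_0$, the drift of $B_s(z(X_r))$ is at most
$$-2c\rho_r^{s-2}+C(1+|X_r|)^C\rho_r^{s-1}.$$
Let $\rho<R\le R_*:=(c\wedge r_0)\rho^\eta$. Let $\theta$ be the minimum of $\tau$ and the first time that $\rho_r\ge R$ or $C(1+|X_r|)^C\ge\rho^{-\eta}$. The second alternative has probability $\lesssim\rho$. Before $\theta$ the drift is at most $-cR^{s-2}$, so
$$R^s\,\mathbb P(\rho_\theta\ge R)+R^{s-2}\,\mathbb E\theta\le C\rho^s.$$
Thus $\mathbb P(\tau>R^2)\lesssim(\rho/(R\wedge R_*))^s$ for all $R>0$. Integrating against $R^{-1/2}dR$ over $(0,\sqrt T)$ gives $\mathbb E\tau^{1/4}\lesssim\rho^{1/2-2\eta}$. Hölder's inequality inserts the factor $\Xi$.

(c) Suppose $D\le\frac12\rho^{3+\eta}$. Then $v=\psi(x)\le-\rho/2$. Put $t_1=2\phi(x)/|v|$. On $\{\tau>t_1\}$ we have $\sup_{r\le t_1}|V_r-v|\ge|v|/2$. Hence
$$\mathbb P(\tau>t_1)\lesssim(t_1/v^2)^N\lesssim(D/\rho^3)^N\quad\text{for every }N.$$
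Since $D/\rho^3\le D^{\eta/(3+\eta)}$, this probability is bounded by every power of $D$. So is $H(x)$, by the flatness of $h$. Therefore $|I|+H\lesssim D/\rho\le D^{2/3}$. If instead $D>\frac12\rho^{3+\eta}$, use $|I|\le\mathbb E[\Xi\tau]$ and (b).

(d) Outside an event of probability $O(\phi(x)^4)$, we have $\tau\le t_1$ and $d(\mathbf X_r,\mathbf x)\le t_1^{1/4}$ for $r\le\tau$. There $V_r=\psi(x')+o(1)$ and $F(\mathbf X_r,u)=F(\mathbf x',u)+o(1)$, uniformly in $u$. This gives the upper bound, and a constant control gives the lower bound. $\square$

By (a), the stopped state never reaches $\Gamma$. So $V_\tau<0$ on $\{Q_\tau=0\}$, and $|\lambda|\le\Xi/\rho_\tau$ belongs to $L^k$ for $k<5/2$.

**Lemma 4.4.** *Let $x,x'\in\mathcal D$, $\delta=d(\mathbf x,\mathbf x')$, $R=\|z(x)\|+\|z(x')\|$ and $\beta=\nu/21$. Then*
$$|I(\mathbf x,u)-I(\mathbf x',u)|\lesssim R^{1/2-\beta-\eta}\big(\|z(x)-z(x')\|+R\delta\big)^\beta+|t-t'|,$$
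*and the same holds for $w$. For every control and every stopping time $\theta\le\tau$,*
$$I(\mathbf x,u)\le\mathbb E\Big[\int_0^\theta F\,dr+w(\mathbf X_\theta)\Big]\le w(\mathbf x). \tag{4.4}$$

*Proof.* We may take $R>0$. Put $\epsilon=(\|z(x)-z(x')\|/R+\delta)^{\nu/3}$. By Lemma 4.3(b) we may assume $\epsilon\le1$.

Run both systems with the same noise and control until $\theta=\tau\wedge\tau'$. Their $(t,\omega)$-arguments stay within $\Xi\delta^{1/3}$ of each other, so $\sup|X-X'|\le\Xi\epsilon$. Hence the values of $F$, and the coefficients of $V$ and $V'$, differ by at most $\Xi\epsilon$. Initially $|V_0-V_0'|\le\epsilon R$ and $|Q_0-Q_0'|\lesssim\epsilon R^3$. With $M=R+\theta^{1/2-\eta}$, (4.1) gives
$$|V_\theta-V'_\theta|\le\Xi\epsilon M,\qquad|Q_\theta-Q'_\theta|\le\Xi\epsilon M^3.$$

If one system exits at $\theta$, the other has $D\le\Xi\epsilon M^3$. By Lemma 4.3(c), its remaining expected payoff is at most $\Xi(\epsilon M^3)^{1/6-\eta}$ in absolute value. If one system reaches its horizon, the corresponding bound is $\Xi|t-t'|$. Before $\theta$ the payoffs differ by at most $\Xi\epsilon\theta$. Taking expectations and using Lemma 4.3(b) gives $\epsilon^{1/7}R^{1/2-C\eta}+|t-t'|$, as required.

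The first inequality in (4.4) follows by conditioning. For the second, the functions $I(\cdot,u)$ are equicontinuous on a separable space. This space therefore splits into countably many Borel cells, on each of which one control is optimal up to a prescribed error. Switch at $\theta$ to the control of the cell containing $\mathbf X_\theta$, and let the error tend to zero. $\square$

**Lemma 4.5.** *There is a function $\kappa(\mathbf x)$, vanishing for $t=T$, with $|\kappa|\lesssim1$, $|\kappa(\mathbf x)-\kappa(\mathbf x')|\lesssim d(\mathbf x,\mathbf x')^\alpha$ and*
$$|w(\mathbf x)-\kappa(\mathbf x)H(x)|\lesssim\rho(x)^{1/2+\alpha},\qquad x\in\mathcal D.$$

*Proof.* **Step 1: charts.** On $\mathcal N$ we have $|\sigma^\top(s_1\nabla\phi+s_2\nabla\psi)|=|s_2|\sqrt a$ and $|\nabla\phi|\ge1/K$. Hence $|s_1|+|s_2|\lesssim|s_1\nabla\phi+s_2\nabla\psi|$. The inverse function theorem gives a radius $r(x)=C^{-1}(1+|x|)^{-C}\le r_0$ with two properties:

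- If $\rho(x)\le r(x)$, there is $x_*\in\Gamma$ with $|x-x_*|\lesssim\rho(x)$.
- Each $x_*\in\Gamma$ lies on a curve $y(q)$, $0\le q\le r(x_*)$, with $z(y(q))=(q,0)$ and $|y(q)-x_*|\lesssim q$.

Fix $\mathbf x_*=(t,\omega,x_*)$ with $x_*\in\Gamma$. Put $k(q)=w(t,\omega,y(q))$ for $0<q\le r(x_*)$, and $k(q)=0$ otherwise. Let $m_L(z)=\mathbb E_zk(Q^0_{S_L})$. We have $|k(q)|\lesssim q_+^{1/6-\eta}\wedge(T-t)$. Jensen's inequality and Lemma 4.2(b) give $|m_L|\lesssim D^{1/6-\eta}\wedge(T-t)$.

**Step 2: an approximate mean value property.** Suppose $\phi(x)>0$, $\rho(x)\le R\le r_0$, $|x-x_*|\lesssim R$ and $L\le R^3$. We claim that
$$|w(t,\omega,x)-m_L(z(x))|\lesssim R^{1/2+\alpha}. \tag{4.5}$$
Start $\zeta=(Q^0,V^0)$ at $z(x)$ with
$$dV^0=(\sigma^\top\nabla\psi)(t,\omega,x)\cdot dW,\qquad dQ^0=a(x)V^0dr.$$
This is the process of Lemma 4.2 at constant speed $a(x)$. For any control, let $\theta$ be the minimum of $\tau$, $S_L$ and the first zero of $Q^0$. Put $M=R+\theta^{1/2}$. Then $M$ is bounded and $\mathbb EM^s\le C_sR^s$ for $s<1$.

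The diffusion coefficients of $V$ and $V^0$ differ by at most $\Xi r^{\nu/3}$. So (4.1) gives $|V_r-V_r^0|\le\Xi r^{1/2+\nu/4}$, and then $|a(x)Q_r-Q^0_r|\le\Xi r^{3/2+\nu/4}$. It follows that
$$\|\zeta_\theta\|\le\Xi M^{1-\eta},\qquad d(\mathbf X_\theta,\mathbf x_*)\le\Xi M^{2/3},\qquad\|z(X_\theta)-\zeta_\theta\|\le\Xi M^{1+\nu/6}.$$
We check that $|w(\mathbf X_\theta)-m_L(\zeta_\theta)|\le\Xi M^{1/2+\alpha}$ in every case.

- If $Q_\theta=0$ or $Q^0_\theta=0$, both points have $D\le\Xi M^{3+\nu/2}$, so each term satisfies the bound.
- If $\theta=T-t$, then $w=0$ and $|m_L|\lesssim M^2$.
- Otherwise $\zeta_\theta=(q,0)$ with $q>0$ and $m_L(\zeta_\theta)=k(q)$. If $q\le r(x_*)$, Lemma 4.4 for $\mathbf X_\theta$ and $(t,\omega,y(q))$ gives the bound $\Xi M^{1/2+\beta\nu/6-C\eta}$. If $q>r(x_*)$, then $1\le\Xi M$ and the bound is trivial.

Also $|\int_0^\theta F\,dr|\le\Xi M^2$, and $\mathbb Em_L(\zeta_\theta)=m_L(z(x))$ by the strong Markov property. Now (4.4) and Hölder's inequality give (4.5).

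**Step 3: the coefficient.** For $q\le L/2$ and $y>L$ we have
$$\frac{(L-q)^{1/6}}{y-q}=\frac{L^{1/6}}{y}\,(1+O(q/L)).$$
By (4.3), there is a number $\kappa_L$ with $|q^{-1/6}m_L(q,0)-\kappa_L|\lesssim qL^{-1-\eta}$. Combining this with (4.5) for $R=L^{1/3}$ gives
$$|q^{-1/6}k(q)-\kappa_L|\lesssim qL^{-1-\eta}+q^{-1/6}L^{1/6+\alpha/3}.$$
Take $q\in[q_1/2,q_1]$ with $q_1$ small, $L=q_1^{1-\alpha}$ and $\alpha\le\frac14$. The oscillation of $q^{-1/6}k(q)$ on this interval is $\lesssim q_1^{\alpha/12}$. Summing over dyadic intervals gives a limit $\kappa(\mathbf x_*)$ with $|\kappa(\mathbf x_*)|\lesssim1$ and, for a smaller $\alpha<\frac16$,
$$|k(q)-\kappa(\mathbf x_*)q^{1/6}|\lesssim q^{1/6+\alpha},\qquad q>0. \tag{4.6}$$
Outside the range of small $q$ this bound is trivial.

Now use (4.5) with $L=0$ and $R=\rho(x)$. By Lemma 4.2(a), (4.6) and $\mathbb EA^{1/6+\alpha}<\infty$,
$$|w(t,\omega,x)-\kappa(\mathbf x_*)H(x)|\lesssim\rho(x)^{1/2+\alpha}\quad\text{if }|x-x_*|\lesssim\rho(x)\le r_0. \tag{4.7}$$

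**Step 4: continuity.** Let two grazing points be at small distance $\delta$. Lemma 4.4 shows that their functions $k$ differ at $q=\delta$ by $\lesssim\delta^{1/6+\beta-\eta}$. By (4.6), $\kappa$ is Hölder on $\{x\in\Gamma\}$.

It vanishes at $t=T$. Comparison with $(T,\omega_{\cdot\wedge t},x_*)$ gives $|\kappa|\lesssim(T-t)^\alpha$, so $\kappa$ remains Hölder if we set it to zero on all of $\{t=T\}$. For large $N$, the function $(1+|x|^2)^{-N}\kappa$ is bounded and uniformly Hölder. It extends to all $\mathbf x$ with the same bounds, by McShane's formula and truncation.

The lemma now follows from (4.7) when $\rho(x)\le r(x)$, and is trivial otherwise. $\square$

**Proof of Theorem 2.2.**

**Step 1: relaxation.** The chattering lemma [10] approximates any progressive process $\pi$ of probability measures on $U$ by controls $u^j\in\mathcal A$, with $\delta_{u^j_t}(du)dt\to\pi_t(du)dt$ weakly a.s. The states then converge uniformly in $L^2$.

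The relaxed system also satisfies Assumption 2.1. So its coordinate $Q$ either stays positive on $[0,T]$ or first reaches zero with negative slope. The terminal times therefore converge in probability, and $J(u^j)\to J(\pi)$.

Thus $\bar u$ is optimal among relaxed controls. Relaxation does not change the maxima of $F$ and $\mathcal H$. We may therefore assume that $U$ is convex and that $b,f$ are affine in $u$. By optimality, (4.4) is an equality for $\bar u$, and $P_t=w(\mathbf X_t)$. With $\kappa_t=\kappa(\mathbf X_t)$, Lemma 4.5 gives the first inequality in (2.6).

**Step 2: the singular part.** Set $\kappa_t=\kappa_0$ for $t<0$. Take $j\in C_c^\infty(0,1)$ with integral one, and define
$$\bar\kappa(t,r)=\int\kappa_{t-r^2s}\,j(s)\,ds,\qquad\Theta(t,z)=\chi_0(z)\,\bar\kappa(t,\|z\|)\,h(z),\qquad G(t,x)=\Theta(t,z(x)).$$
These random fields are adapted and smooth off the grazing set. Since $|\kappa_t-\kappa_s|\le\Xi|t-s|^\alpha$, for $r\le1$ we have
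$$|\bar\kappa(t,r)-\kappa_t|+\sum_{1\le i+l\le3}r^{2i+l}|\partial_t^i\partial_r^l\bar\kappa|\le\Xi r^\alpha.$$
Put
$$\hat F=F+(\partial_t+\mathcal L^u)G,\qquad\hat w(t,x)=w(t,W,x)-G(t,x).$$
For $x,x'\in\mathcal D\setminus\Gamma$ of size at most $\Xi$, write $\rho=\rho(x)$ and $\underline\rho=\rho(x)\wedge\rho(x')$. Then
$$|G-\kappa_tH|\le\Xi\rho^{1/2+\alpha},\quad|\nabla G-\kappa_t\nabla H|\le\Xi\rho^{-5/2+\alpha},\quad|\sigma^\top\nabla G|\le\Xi\rho^{-1/2}, \tag{4.8}$$
$$|\hat F|\le\Xi\rho^{-3/2+\alpha},\qquad|\hat F(t,x,u)-\hat F(t,x',u)|\le\Xi|x-x'|\,\underline\rho^{-9/2+\alpha}, \tag{4.9}$$
$$|G(T,x)-G(T,x')|\le\Xi|x-x'|\,\underline\rho^{-5/2+\alpha}. \tag{4.10}$$

Here (4.8) is the product rule. For (4.9), apply (4.2) to $\Theta$. Because $\mathcal Kh=0$, each of $\partial_t\Theta$, $\mathcal K\Theta$, $\Theta_v$, $q\Theta_q$, $q\Theta_{qv}$ and $q^2\Theta_{qq}$ is bounded by $\Xi\|z\|^s$, with gradient bounded by $\Xi\|z\|^{s-3}$, where $s=-\frac32+\alpha$. Since $\kappa_T=0$, the same holds for $\Theta(T,\cdot)$ with $s=\frac12+\alpha$.

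To pass to differences, let $r=(\|z\|\vee\|z'\|)\wedge1$. If $|z-z'|\le cr^3$, use the mean value theorem in the half-plane. Otherwise bound the two values separately. This proves (4.9) and (4.10).

**Step 3: the first variation.** Fix a control $u$. Let $u^\varepsilon=\bar u+\varepsilon(u-\bar u)$, with state $X^\varepsilon$ and terminal time $\tau^\varepsilon$, and put $\theta=\tau\wedge\tau^\varepsilon$. Write $\Delta b_t=b(t,X_t,u_t)-b(t,X_t,\bar u_t)$, and similarly for other functions.

As usual, $\sup|X^\varepsilon-X|\le\Xi\varepsilon$, with moments of $\Xi$ bounded uniformly in $\varepsilon$. Along a sequence, almost surely and uniformly in $t$,
$$\frac{X^\varepsilon_t-X_t}\varepsilon\to\xi_t=\Psi_t\int_0^t\Psi_s^{-1}\Delta b_s\,ds.$$
Transversality gives $\theta\to\tau$.

Apply (4.4) to both controls and Itô's formula to $G$ along both states. The stochastic integrals are martingales by (4.8) and Lemma 4.3(a). We obtain
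$$\mathbb E\int_0^\theta\big[\hat F(t,X^\varepsilon_t,u^\varepsilon_t)-\hat F(t,X_t,\bar u_t)\big]dt+\mathbb E\big[\hat w(\theta,X^\varepsilon_\theta)-\hat w(\theta,X_\theta)\big]\le0. \tag{4.11}$$

Divide by $\varepsilon$. By (4.9) and Lemma 4.3(a), the first integrand is bounded in $L^k(dt\otimes d\mathbb P)$ for some $k>1$. It converges to $\nabla\hat F\cdot\xi+\Delta\hat F$ on $\{t<\tau\}$.

The terminal quotient is also bounded in some $L^k$ with $k>1$. On $\{\theta=T\}$ this follows from (4.10) and Lemma 4.3(a). On $\{\theta<T\}$ one of the two points is an exit point, so both satisfy $D\le\Xi_0\varepsilon$ for some $\Xi_0$ of type $\Xi$. Let $x$ be either point and $\rho=\rho(x)$.

- If $\Xi_0\varepsilon\le\frac12\rho^{3+\alpha/2}$, Lemma 4.3(c) and $|G|\le\Xi H$ give $|\hat w(\theta,x)|\le\Xi\varepsilon/\rho$.
- Otherwise $\varepsilon^{-1}\le\Xi\rho^{-3-\alpha/2}$, while Lemma 4.5 and (4.8) give $|\hat w(\theta,x)|\le\Xi\rho^{1/2}(\rho^\alpha+\varepsilon^\alpha)$.

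In both cases $|\hat w(\theta,x)|/\varepsilon\le\Xi\rho^{-5/2+\alpha/2}$, and Lemma 4.3(a) applies.

It remains to find the almost sure limit of the terminal quotient. The quotient of $G$ tends to $\nabla G(\tau,X_\tau)\cdot\xi_\tau$. Put
$$\xi^Q=\nabla\phi(X_\tau)\cdot\xi_\tau=\lim(Q^\varepsilon_\theta-Q_\theta)/\varepsilon.$$
For the quotient of $w$ there are three cases.

- If $Q_\tau>0$, then eventually $\theta=T$ and the quotient is zero.
- If $\tau<T$, Lemma 4.3(d) gives the limit $\lambda\xi^Q$.
- Suppose $\tau=T$ and $Q_T=0$. If $\theta=T$, then $Q^\varepsilon_\theta\ge Q_\theta$ and the quotient is zero. If $\theta<T$, then $Q^\varepsilon_\theta=0$ and $Q_\theta\sim|V_T|(T-\theta)$, so by Lemma 4.3(d) the quotient is $-(\lambda+o(1))Q_\theta/\varepsilon$. The limit is $\lambda\min(\xi^Q,0)$.

Let $\mathcal M$ be the set of $\mathcal F_\tau$-measurable $\mu\in[0,1]$ equal to $1$ on $\{\tau<T\}$. For $\mu\in\mathcal M$ define
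$$\hat Y_\tau=\mu\lambda\nabla\phi(X_\tau)-\nabla G(\tau,X_\tau),\qquad\Lambda(u,\mu)=\mathbb E\Big[\int_0^\tau(\nabla\hat F\cdot\xi+\Delta\hat F)\,dt+\hat Y_\tau\cdot\xi_\tau\Big].$$
The limit of (4.11) shows that for each $u$ there is $\mu\in\mathcal M$ with $\Lambda(u,\mu)\le0$. The set $\mathcal M$ is convex and weak* compact in $L^\infty$. The function $\Lambda$ is affine in each variable and weak* continuous in $\mu$. The minimax theorem [11] therefore gives a single $\mu$ with $\Lambda(u,\mu)\le0$ for all $u$.

**Step 4: the adjoint process.** For this $\mu$ and $t\le\tau$, set
$$\hat Y_t=(\Psi_t^\top)^{-1}\mathbb E\Big[\Psi_\tau^\top\hat Y_\tau+\int_t^\tau\Psi_s^\top\nabla\hat F(s,X_s,\bar u_s)\,ds\,\Big|\,\mathcal F_t\Big].$$
We have $|\hat Y_\tau|\le\Xi\rho_\tau^{-5/2+\alpha}$, by (4.10) and because $\nabla G$ vanishes at exit points. Use (4.9), the conditional Hölder inequality with exponent close to one, and Lemma 4.3(a). After decreasing $\alpha$, and by Doob's inequality,
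$$|\hat Y_t|\le\Xi\rho_t^{-5/2+\alpha}\quad\text{for all }t\le\tau. \tag{4.12}$$

By martingale representation, $\hat Y$ solves (2.4) with $\nabla\hat F$ in place of $\nabla f$. By Itô's formula, $\nabla(g+G)(t,X_t)$ solves (2.4) with $-\nabla(\partial_t+\mathcal L^{\bar u})(g+G)$ in place of $\nabla f$. Hence
$$Y_t=\hat Y_t+\nabla(g+G)(t,X_t)$$
satisfies (2.4) and (2.5).

We have $\Delta\hat F=\Delta f+\nabla(g+G)\cdot\Delta b$. The formula for $\xi$ and Fubini's theorem give
$$0\ge\Lambda(u,\mu)=\mathbb E\int_0^\tau(Y\cdot\Delta b+\Delta f)\,dt.$$
Let $u_0$ range over a countable dense subset of $U$. Take $u=u_0$ where this increases $\mathcal H$, and $u=\bar u$ elsewhere. This proves (2.7).

**Step 5: uniqueness and the grazing condition.** By (4.8) and (4.12), condition (b) holds with $\Xi$ in place of $C_t$. We prove uniqueness in this larger class, on any interval $[t_0,\tau]$.

Let $(Y',\kappa')$ be another solution. Then $|\kappa_t-\kappa'_t|\le\Xi$ and $|\kappa_t-\kappa'_t|H\le\Xi\rho_t^{1/2+\alpha}$. Lemma 4.1(a) gives $|\nabla H|\lesssim\rho^{-11/4}H^{1/2}+\rho^{-1/2}$. Therefore
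$$|Y_t-Y'_t|\le\Xi\rho_t^{-5/2+\alpha/2}.$$
By Lemma 4.3(a), the local martingale $\Psi^\top(Y-Y')$ has an integrable supremum. It ends at zero, so $Y=Y'$, and then $Z=Z'$.

Finally, fix $t_0$ and repeat the construction of $G$ and $\hat Y$ on $[t_0,\tau]$ with $\kappa_{t\vee t_0}$ in place of $\kappa_t$ and with the flow restarted at $t_0$. By uniqueness it yields the same $Y$. All variables $\Xi$ in this construction have conditional moments, given $\mathcal F_{t_0}$, bounded by a polynomial in $|X_{t_0}|$. So (2.6) holds at $t_0$ with constant $C_{t_0}$. By continuity it holds at all times. $\square$

**Proof of Theorem 2.3.** Constants may now depend on $t_*$ and $x_*$. We first show that
$$|\kappa(t,\omega,x_*)|\ge c>0\quad\text{for all }t\le t_*\text{ and all }\omega. \tag{4.13}$$
Start at $(t,\omega,y(\rho^3))$ with $\rho$ small, where $y$ is the curve from Lemma 4.5, and use any control. Put $t_1=\rho^{\alpha/2}<T-t_*$, $\theta=\tau\wedge t_1$ and $H_0=(\chi_0h)\circ z$.

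By (4.2), $|\mathcal L^uH_0(X_r)|\le\Xi|V_r|^{-1/2}\mathbf 1_{\mathcal N}(X_r)$. The Itô–Tanaka formula for $|V|^{3/2}$ and (4.1) give $\int_0^r|V|^{-1/2}d\langle V\rangle\le\Xi r^{1/3}$. Since $d\langle V\rangle\ge dr/K$ on $\mathcal N$, Lemma 4.3(b) yields
$$|\mathbb EH_0(X_\theta)-\rho^{1/2}|\le\mathbb E[\Xi\theta^{1/3}]\le t_1^{1/12}\,\mathbb E[\Xi\tau^{1/4}]=o(\rho^{1/2}).$$

The function $H_0$ is bounded and vanishes at exit points. Hence $\mathbb P(\tau\ge t_1)\ge c\rho^{1/2}$, and so $\mathbb E\tau\ge c\rho^{1/2+\alpha/2}$ uniformly in the control. The sign condition on $F$ gives the same lower bound for $|w|$. By (4.7),
$$|\kappa(t,\omega,x_*)|\ge c\rho^{\alpha/2}-C\rho^\alpha.$$
Fixing one small $\rho$ proves (4.13).

The formula for square integrable solutions of linear BSDEs, the bound $|\lambda|\le\Xi/\rho_\tau$ and Lemma 4.3(a) give $|\tilde Y_t|\le C_t/\rho_t$.

Suppose $t<\tau\wedge t_*$, $V_t\ge0$ and $X_t$ is close to $x_*$. Then $|\kappa_t|\ge c/2$ by (4.13) and Hölder continuity, and $\nabla H\cdot\nabla\phi\ge c\rho_t^{-5/2}$ by Lemma 4.1(a). So (2.6) gives
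$$|(Y_t-\tilde Y_t)\cdot\nabla\phi(X_t)|\ge c\rho_t^{-5/2}-C\rho_t^{-5/2+\alpha}>0.$$
By (2.8) this happens with positive probability.

Thus $\Psi^\top(Y-\tilde Y)$ is a nonzero local martingale that ends at zero, so it is not a martingale. If $\sup|Y|$ belonged to $L^k$ for some $k>1$, this local martingale would have an integrable supremum, a contradiction. $\square$

## 5 Conclusions

For kinetic systems satisfying Assumption 2.1, a control-dependent terminal time leaves the adjoint equation and the Hamiltonian condition in their standard form. It enters through two boundary conditions: the classical one at the exit point and a new one on the grazing set. The example shows that the second cannot be replaced by square integrability.

We have proved necessary conditions only. Sufficient conditions remain open, as do models with jumps, with control in the diffusion coefficient, and with direct control of $dQ/dt$ in the presence of grazing.
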